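# The Capacity of Byzantine-Tolerant Over-the-Air Computation with Limited Worker Storage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Redundant data allocation is used to protect over-the-air learning against Byzantine workers. This paper determines how much protection a given amount of storage can provide for matrix–vector products, the basic step of gradient computation in generalized linear models. Each worker stores an arbitrarily coded fraction $p$ of the data, and the server observes only the sum of the transmitted signals. A fraction $c$ of the workers are Byzantine. They know the data and the current honest signals, but have the same energy budget per round as honest workers. With a noiseless downlink, and in the limit of many workers, long blocks and high precision, the capacity in nats per channel use is the largest root $R\ge0$ of
$$\Big(\frac{c}{1-c}\Big)^2\big(e^{2R}-1\big)=1-e^{-2pR}.$$
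It is positive exactly when $c<\sqrt p/(1+\sqrt p)$. The converse covers all storage codes and all interactive protocols. The capacity is achieved by linear storage and analog signals. One-bit signals approach the same threshold, at a small positive rate, when $1/p$ is an integer. We also give a one-bit gradient method with one aggregation per iteration and no error floor. It applies to smooth losses whose gradients are linear in the stored data, and for many workers it needs about $\pi/2$ times the threshold storage.

## I. Introduction

In a wireless data center, a server distributes a dataset to $K$ workers and repeatedly collects the results of their computations. Over-the-air computation (AirComp) lets all workers transmit at once and uses the channel to add their signals [1]. It also prevents the server from inspecting individual messages. This matters when $B=cK$ of the workers are Byzantine.

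For workers with separate links, the value of redundancy is well studied. Exact gradient recovery from replicated data needs $2B+1$ copies of each sample [2]. This falls to $B+1$ if the server interacts with the workers and computes a few gradients itself [3], [4]. Less redundant computation reduces the error floor of robust aggregation [5]. For matrix–vector products, coding the data lowers the redundancy to $2K/(K-2B)$ [6]. All these schemes inspect individual messages.

Over a shared channel, robustness can be obtained by computing a geometric median through repeated aggregations [7]. Yang, Wu, Jiang and Shi [8] proposed to use redundancy instead. Building on majority-vote SignSGD [9] and election coding [10], their Hierarchical Vote gives each worker a fraction of about $p$ of the data and takes one over-the-air vote per iteration. Their analysis suggests that any $c<1/2$ can be tolerated when $K$ is large. However, it assumes that honest votes are correct with probability above $1/(2(1-c))$. This is a lower bound on the gradient signal-to-noise ratio, and it generally fails near a stationary point.

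The underlying design question therefore remains. If each worker stores a fraction $p$ of the data, how many Byzantine workers can be tolerated at arbitrary precision, and how many channel uses are needed?

### A. Contributions

We answer this question for matrix–vector products. We use the equal-gain channel of [8], an energy constraint in each round, and an adversary that sees the current honest signals.

1) **Capacity.** We find the optimal rate for every $c$ and $p$, in the limit of many workers, long blocks and high precision (Theorems 1–3). The tolerance threshold is $\sqrt p/(1+\sqrt p)$. Above it, any scheme delivers only a bounded number of bits per round, however long the round is.

2) **One-bit signals.** For every integer $q\ge2$, one-bit signals achieve a positive rate whenever $p>1/q$ and $c<1/(1+\sqrt q)$ (Theorem 4).

3) **Finite systems.** For $B\le K/4$ and large dimension, the redundancy needed to reach precision $\varepsilon$ in $O(\log(1/\varepsilon))$ aggregations is $\Theta(1+B^2/K)$ (Corollary 1). For smooth losses whose gradients are linear in the stored data, a one-bit method converges at rate $O(T^{-1/2})$ with no floor. It needs $Kp$ large and $B$, plus a noise term, below $(K-B)\sqrt{2p/\pi}$ (Theorem 5).

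We know of no earlier capacity result for this setting, but several ingredients have precedents. The scheme refines an estimate by feedback, as in [11], [12], using sketch-and-project steps [13]. Estimates of expected projections like the one in Appendix C appear in [14]. The converse resembles the dependence-balance bound [15], which gives the feedback sum capacity of the symmetric Gaussian multiple-access channel [16]. Its accounting of storage follows the bound for random access codes [17]. Lemma 1 draws on the link between entropy inequalities and maximal correlation [18], and on entropy-efficient decompositions of measures [19]. The one-bit schemes use subset-indexed placement [20], list recovery [21], and random rotation before taking signs [22].

### B. Organization and Notations

Section II gives the model and the scheme. Section III states the results, Section IV evaluates the capacity, and Section V concludes. The proofs are in the appendices.

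Logarithms are natural, $\|\cdot\|$ is the Euclidean or operator norm, and $(x)_+=\max\{x,0\}$. We write $\mathrm{Ent}$ for entropy, $I(\cdot\,;\cdot)$ for mutual information, and $\dagger$ for the pseudoinverse. The symbol $\operatorname{avg}_k$ denotes the average over honest workers.

## II. System Model

### A. Distributed Computation Protocol

The data form a matrix $A\in[-1,1]^{n\times N}$. Given a query $v\in[-1,1]^N$, the server wants $Av$ with error at most $\varepsilon\le1/2$ in every entry. For least squares, one such product gives the gradient. For logistic regression and other generalized linear models, two products suffice, each with its own stored matrix [6].

Before any query, worker $k$ receives a state $w_k=w_k(A)$. This is an arbitrary function of $A$ taking at most $e^s$ values. After this allocation, the server does not consult $A$.

A query is answered in $T$ rounds of $d$ real channel uses each. The downlink is noiseless, as in [8], so all workers know $v$ and all earlier channel outputs. In each round, an honest worker computes $x_k\in\mathbb R^d$ from these and from $w_k$. The server receives
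$$y=\sum_{k=1}^Kx_k+\zeta,\qquad \|x_k\|\le1\ \text{ for all }k,\qquad\|\zeta\|\le\nu. \tag{1}$$
This is the channel of [8] after channel inversion and scaling, with bounded noise. We assume $\nu\le\sqrt K$. Gaussian noise of covariance $\nu^2I_d/(4d)$ violates the bound with probability at most $e^{-d/2}$ per round.

A scheme is *one-bit* if all honest signals lie in $\{\pm d^{-1/2}\}^d$.

### B. Byzantine Attack and Byzantine Tolerance

An unknown set of $B$ workers is Byzantine. The honest set $\mathcal H$ has size $H=K-B$. The Byzantine workers know $A$, the scheme, the past, and the current honest signals. They may send any vectors allowed by (1).

**Definition 1.** A scheme is *reliable* if it meets the error requirement for every matrix, query, Byzantine set, attack and noise sequence. Its *storage fraction* and *rate* are
$$\hat p=\frac{s}{nN\log(1/\varepsilon)},\qquad \hat R=\frac{n\log(1/\varepsilon)}{Td}.$$
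Its *redundancy* is $K\hat p$.

The converse also covers randomized schemes. These toss discrete coins at allocation and before each round, and the adversary sees the coins tossed so far. Such a scheme is *$\delta$-reliable* if its failure probability is always at most $\delta$.

**Definition 2.** A rate $R>0$ is *achievable* at $(c,p)$ if, for every $d_0$, there are $K$, $B\ge cK$, $d\ge d_0$, $n$, $N$ and a family of reliable schemes with
$$\limsup_{\varepsilon\to0}\hat p\le p,\qquad \liminf_{\varepsilon\to0}\hat R\ge R.$$
The *capacity* $C(c,p)$ is the supremum of achievable rates, or zero if there are none.

### C. Coded Allocation and Staggered Refinement

All our schemes use *linear allocation*. Truncate the entries of $A$ toward zero to multiples of $\varepsilon/(2N)$, obtaining $\hat A$. Worker $k$ stores $G_k\hat A$, where $G_k$ is a rational $m\times n$ matrix that does not depend on $A$ or $\varepsilon$. Each stored entry takes $O(1/\varepsilon)$ values, so $\limsup\hat p\le m/n$.

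Put $z=\hat Av$. Then $\|z-Av\|_\infty\le\varepsilon/2$, and worker $k$ can compute $G_kz$ exactly.

The capacity-achieving scheme splits $z$ into $L$ segments of length $d$ and keeps them at staggered precisions. The least precise segment is called the *head*. Number the segments cyclically from the head, and put
$$D=\operatorname{diag}(\kappa_0I_d,\dots,\kappa_{L-1}I_d),\qquad\kappa_\ell=e^{-R\ell/L}.$$
The constants $\alpha$ and $a$ below are fixed in Appendix C.

> **Algorithm 1: Staggered Refinement**
>
> Set $\hat z=0$ and $\rho=e^RN\sqrt d$. While $\rho>\varepsilon/2$, do the following.
>
> 1. Let $u=(\rho D)^{-1}(z-\hat z)$, and let $\Pi_k$ be the orthogonal projector onto the row space of $G_kD$. Worker $k$ computes $\Pi_ku=\rho^{-1}(G_kD)^\dagger G_k(z-\hat z)$.
> 2. Worker $k$ transmits the point of the unit ball nearest to $(\Pi_ku)_0/a$. The subscript $0$ selects the head.
> 3. The server adds $\rho ay/(H\alpha)$ to the head of $\hat z$.
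> 4. The next segment becomes the head, and $\rho$ is multiplied by $e^{-R/L}$.
>
> Output $\hat z$.

*Remark 1 (Purpose of staggering).* With equal precisions, a worker captures a fraction $p$ of the error in each segment. With staggered precisions, its measurements are dominated by the head. The honest signals are then more strongly correlated, so their sum has more energy.

## III. Performance Analysis

### A. Preliminaries

For $\beta\in(0,1)$ and $0\le R<R_{\max}=\frac12\log(1+\beta^{-2})$, define
$$\psi_\beta(R)=-\tfrac12\log\big(1-\beta^2(e^{2R}-1)\big),\qquad g(\theta)=\max_R\,[R-\theta\psi_\beta(R)]\quad(\theta>0).$$
The function $\psi_\beta$ is strictly convex and tends to infinity at $R_{\max}$. It satisfies $\psi_\beta(0)=0$ and $\psi_\beta'(0)=\beta^2$.

We use the following concentration inequality [23, Theorem 5.17]. Let $O_1,\dots,O_K$ be independent Haar matrices in $SO(n)$. If $f$ is $\Lambda$-Lipschitz for the $\ell_2$-sum of the Hilbert–Schmidt metrics, then
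$$\Pr(f\ge\mathbb Ef+t)\le\exp\big(-(n-2)t^2/(24\Lambda^2)\big). \tag{2}$$

### B. Capacity and Tolerance Threshold

**Theorem 1.** Let $c\in(0,1/2)$, $p\in(0,1)$ and $\beta=c/(1-c)$. Then
$$C(c,p)=\max\{R\ge0:\ \psi_\beta(R)\le pR\}.$$
Equivalently, $C(c,p)$ is the largest root of $\beta^2(e^{2R}-1)=1-e^{-2pR}$. It is positive if and only if $c<\sqrt p/(1+\sqrt p)$.

*Proof:* See Appendix B.

The formula expresses a balance. The adversary can arrange that learning $R$ nats about the data also reveals $\psi_\beta(R)$ nats about the state of a typical worker. That state holds only a fraction $p$ of the data, so $\psi_\beta(R)\le pR$. The next lemma makes this precise for one round.

**Lemma 1.** Let $\beta\in(0,1)$, and let $Z$ take finitely many values. For $k\in\mathcal H$, let $w_k$ be a function of $Z$, and let $x_k\in\mathbb R^d$ be a function of $w_k$ with $\|x_k\|\le1$. Put $V=\operatorname{avg}_kx_k$. Let $\theta$ and $\Delta$ be given by either of the following:

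- (a) $\theta>0$ and $\Delta=d(g(\theta)+\eta)$, where $\eta>0$ and $d\ge d_0(\beta,\theta,\eta)$;
- (b) $\theta>\beta^{-2}$ and $\Delta=\log\frac{\theta\beta^2}{\theta\beta^2-1}$, where $d$ is arbitrary.

Then there are a finitely valued random variable $U$, jointly distributed with $Z$, and points $y(U)\in\mathbb R^d$ such that $\|V-y(U)\|\le\beta$ always, and
$$I(Z;U)\le\theta\operatorname{avg}_kI(w_k;U)+\Delta .$$

*Proof:* See Appendix A.

The distance bound holds for every outcome, so the resulting attack obeys (1) in every round. Also, $d_0$ does not depend on $H$ or on the range of $Z$.

**Theorem 2 (Converse).** Let $\beta\in(0,1)$ satisfy $\beta\le B/H$, and let $\theta,\Delta$ be as in Lemma 1. Even when $\nu=0$, every $\delta$-reliable scheme satisfies
$$(1-\delta)\,n\log\lfloor1/\varepsilon\rfloor-\log2\le\theta s/N+T\Delta. \tag{3}$$

*Proof:* See Appendix B.

Suppose that $\hat p\le p<\beta^2$, and use case (b) with $\beta^{-2}<\theta<1/p$. Then a reliable scheme needs $T=\Omega(n\log(1/\varepsilon))$ rounds, whatever the block length is.

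**Theorem 3 (Achievability).** Let $c,p,\beta$ be as in Theorem 1, and let $R>0$ satisfy $\psi_\beta(R)<pR$. There are $L$ and $K_0$ with the following property. For $K\ge K_0$, $B=\lceil cK\rceil$, $d\ge K$, $n=Ld$ and $m=\lfloor pn\rfloor$, one can choose $G_k$, $\alpha$ and $a$ so that Algorithm 1 is reliable for all $N$ and $\varepsilon$. It uses
$$T=\big\lceil(L/R)\log(2e^RN\sqrt d/\varepsilon)\big\rceil$$
rounds.

*Proof:* See Appendix C.

Algorithm 1 uses analog signals. At $p=1/2,1/3,\dots$, one-bit signals come arbitrarily close to the same threshold.

**Theorem 4.** Let $q\ge2$ be an integer, $0<c<1/(1+\sqrt q)$ and $1/q<p<1$. Then some positive rate is achievable at $(c,p)$ by one-bit schemes.

*Proof:* See Appendix D.

The rate in this proof is very small. The theorem locates the threshold and does not give a practical code.

### C. Convergence Analysis on Non-Convex Settings

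The next result has explicit conditions at finite $K$. Take $n=d$ and $p=m/d<1$, and let $\Pi_k$ project onto the row space of $G_k$.

**Assumption 1.** The loss $F:\mathbb R^d\to\mathbb R$ has an $L_F$-Lipschitz gradient and is bounded below by $F^*$.

**Assumption 2.** Worker $k$ can evaluate $G_k\nabla F(\omega)$ at any model $\omega$.

Assumption 2 holds under linear allocation if $\nabla F(\omega)=\hat A\phi(\omega)$ for a known map $\phi$. Examples are least squares and, more generally, losses that are polynomial in $\omega$ with finite-precision coefficients.

In iteration $t$, the server announces $\omega^{(t)}$ and a fresh Haar orthogonal matrix $\Phi_t$. The adversary sees $\Phi_t$ but not later matrices. The honest signals and the update are
$$x_k=\frac{\operatorname{sign}\big(\Phi_t\Pi_k\nabla F(\omega^{(t)})\big)}{\sqrt d},\qquad \omega^{(t+1)}=\omega^{(t)}-\frac{\gamma\,\Phi_t^{\mathsf T}y}{H\sqrt p}. \tag{4}$$
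If $\Pi_k\nabla F(\omega^{(t)})=0$, the worker uses a fixed unit vector in the range of $\Pi_k$ in its place.

**Theorem 5.** There is an absolute constant $C_0$ such that the following holds. Let $\tau\in(0,1)$, $B<K/2$, $d\ge K$ and $Kp\ge C_0\tau^{-4}\log(2/\tau)$. Then there are matrices $G_k$ with both properties below.

(a) If $B+\nu\le(1-\tau)H\sqrt p$, there is a reliable analog scheme with $T=\lceil(4/\tau)\log(2N\sqrt d/\varepsilon)\rceil$.

(b) Suppose that $B+\nu\le(1-\tau)H\sqrt{2p/\pi}$ and that Assumptions 1 and 2 hold. Put $F_0=F(\omega^{(0)})-F^*$ and $\gamma=\sqrt{F_0/(2L_FT)}$. Then, under every attack, (4) satisfies
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(\omega^{(t)})\|\le\frac4\tau\sqrt{\frac{L_FF_0}{T}}.$$

*Proof:* See Appendix E.

Part (b) has the same uplink cost per iteration as the Hierarchical Vote. It needs no condition on the gradient signal-to-noise ratio, because the disagreement between coded workers shrinks together with the gradient.

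### D. Analysis of Communication and Storage Efficiency

**Corollary 1.** Let $K$ be sufficiently large, $1\le B\le K/4$ and $n=d\ge K$. As $\varepsilon\to0$, redundancy $O(1+B^2/K)$ suffices for reliable computation in $O(\log(1/\varepsilon))$ rounds, with absolute constants. Conversely, every reliable scheme has redundancy at least $1-o(1)$. If its redundancy is at most $B^2/(4K)$, it needs at least $(\frac12-o(1))\,d\log_2(1/\varepsilon)$ rounds.

*Proof:* See Appendix E.

Thus constant redundancy tolerates about $\sqrt K$ Byzantine workers. Table I compares this with known results for separate links. We count storage and channel uses only, and not the cost of applying the projectors and rotations.

**Table I. Redundancy for computation without an error floor.**

| Scheme | Uplink | Task | Redundancy |
|---|---|---|---|
| Replication [2] | separate links | any gradient | $2B+1$ |
| Replication with server checks [3], [4] | separate links | any gradient | $B+1$ |
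| Data encoding [6] | separate links | matrix–vector | $2K/(K-2B)$ |
| Corollary 1 | shared, energy-limited | matrix–vector | $\Theta(1+B^2/K)$ |

## IV. Numerical Evaluation

Table II evaluates the formula in Theorem 1.

**Table II. Capacity in nats per channel use.**

| $p$ | Threshold on $c$ | $c=0.05$ | $c=0.1$ | $c=0.2$ | $c=0.4$ |
|---|---|---|---|---|---|
| 0.1 | 0.240 | 2.48 | 1.56 | 0.40 | 0 |
| 0.5 | 0.414 | 2.92 | 2.14 | 1.26 | 0.08 |

At $c=0.4$, the level simulated in [8], positive capacity requires $p>4/9$. This does not conflict with those simulations, which do not seek high-precision gradients.

## V. Conclusions

We determined the asymptotic capacity of over-the-air matrix–vector multiplication with limited storage, against Byzantine workers that see the honest signals and obey the same energy constraint in each round. The tolerable fraction is $\sqrt p/(1+\sqrt p)$. The exact one-bit capacity remains open, as do the cases of unequal channel gains, energy budgets shared across rounds, and general nonlinear computations.

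## Appendix A: Proof of Lemma 1

Let $\mathcal Z$ be the range of $Z$. For a law $\mu$ on $\mathcal Z$, let $\mu_k$ be the induced law of $w_k$, and put
$$J_0(\mu)=\mathrm{Ent}(\mu)-\theta\operatorname{avg}_k\mathrm{Ent}(\mu_k).$$
Call a law *masked* if $V$ maps its support into a ball of radius $\beta$. Masked laws form a compact set that contains all point masses.

**Step 1: Reduction.** Fix any $h:\mathcal Z\to\mathbb R$. Put $J(\mu)=J_0(\mu)+\mathbb E_\mu h$ and $J^*=\max_\mu J(\mu)$. We will show that
$$\text{some masked law }\pi\text{ has }J(\pi)\ge J^*-\Delta. \tag{5}$$

To see that this suffices, let $\mathcal C$ be the convex hull of $\{(\pi,t):\pi\text{ masked},\ t\le J_0(\pi)\}$. This set is closed, and it projects onto the whole simplex. Let $\mu$ be the law of $Z$. If $(\mu,J_0(\mu)-\Delta)\notin\mathcal C$, a strictly separating functional must have a positive coefficient on $t$. After scaling, it gives an $h$ that violates (5).

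Hence $\mu=\sum_i\lambda_i\pi_i$ is a finite mixture of masked laws with $\sum_i\lambda_iJ_0(\pi_i)\ge J_0(\mu)-\Delta$. Let $U$ be the mixture index and $y(U)$ the center of its ball. Then
$$I(Z;U)-\theta\operatorname{avg}_kI(w_k;U)=J_0(\mu)-\sum_i\lambda_iJ_0(\pi_i)\le\Delta .$$

**Step 2: Three facts.** For a scalar or vector function $f$ on $\mathcal Z$, put
$$Q(f)=\operatorname{avg}_k\mathbb E_\mu\big\|\mathbb E_\mu[f\mid w_k]\big\|^2.$$

*(F1) Restriction.* Suppose that $\mu$ maximizes $J(\mu)-\mathbb E_\mu P$ over all laws on a subset of $\mathcal Z$, for some function $P$. Let $\pi=\mu(\cdot\mid\mathcal E)$. Then
$$J(\pi)-\mathbb E_\pi P\ge J(\mu)-\mathbb E_\mu P-\log(1/\mu(\mathcal E)).$$
Indeed, by stationarity, the function $-\log\mu+\theta\operatorname{avg}_k\log\mu_k(w_k)+h-P$ is constant on the support of $\mu$. Its value is $J(\mu)-\mathbb E_\mu P$. The left side equals this constant plus $-\mathrm{KL}(\pi\|\mu)+\theta\operatorname{avg}_k\mathrm{KL}(\pi_k\|\mu_k)$. Finally, $\mathrm{KL}(\pi\|\mu)=\log(1/\mu(\mathcal E))$.

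*(F2) Second variation.* If $f$ is scalar and $\mathbb E_\mu f=0$, the second derivative of $J((1+tf)\mu)$ at $t=0$ is $-\mathbb E_\mu f^2+\theta Q(f)$. This holds because $\mu_k$ changes to $(1+t\,\mathbb E[f\mid w_k])\mu_k$.

*(F3) Correlation.* For $f:\mathcal Z\to\mathbb R^d$ and $y\in\mathbb R^d$,
$$\big(\mathbb E\langle f,V-y\rangle\big)^2\le Q(f)\;\mathbb E\big[1-\|V\|^2+\|V-y\|^2\big].$$
To prove this, write $\mathbb E\langle f,V-y\rangle=\operatorname{avg}_k\mathbb E\langle\mathbb E[f\mid w_k],x_k-y\rangle$ and apply Cauchy–Schwarz. Then use
$$\operatorname{avg}_k\|x_k-y\|^2=\operatorname{avg}_k\|x_k\|^2-\|V\|^2+\|V-y\|^2.$$

**Step 3: Case (b).** Let $\mu$ maximize $J$. Put $y=\mathbb EV$, $f=V-y$ and $\sigma^2=\mathbb E\|f\|^2$. Summing (F2) over the coordinates of $f$ gives $\theta Q(f)\le\sigma^2$. By (F3), $\sigma^4\le Q(f)(1-\|y\|^2)\le Q(f)$. Hence $\sigma^2\le1/\theta$.

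By Markov's inequality, the event $\|V-y\|\le\beta$ has probability at least $1-1/(\theta\beta^2)$. Applying (F1) to this event proves (5).

**Step 4: A penalized problem for case (a).** Fix $\xi\in(0,\beta^2/2)$ and put $\rho_0=\beta^2-\xi$. Asymptotic notation below refers to $d\to\infty$, with constants depending only on $\beta,\theta,\xi$.

Split $\mathcal Z$ into $d$ classes, on each of which $S-1/d\le\|V\|^2\le S$ for some $S\in\{1/d,\dots,1\}$. Some class $\mathcal Z'$ has mass at least $1/d$ under a maximizer of $J$. By (F1), the maximum $J'$ of $J$ over laws on $\mathcal Z'$ satisfies $J'\ge J^*-\log d$.

If this class has $S\le\beta^2$, all laws on it are masked, and (5) follows for large $d$. Assume therefore that $S>\beta^2$. Put $\lambda=1-S+1/d$, so that $1-\|V\|^2\le\lambda$ on $\mathcal Z'$. For $\rho\ge\rho_0$, define
$$a(\rho)=\frac1\rho\Big(1-\frac{\theta\rho}{\lambda+\rho}\Big)_++\xi,\qquad G(\rho)=\frac12\int_{\rho_0}^\rho a(t)\,dt.$$
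The function $a$ is continuous, nonincreasing, and lies in $[\xi,\xi+1/\rho_0]$. Thus $G$ is concave and increases without bound.

Write $b=V-y$ and $r=\|b\|^2$. Maximize
$$\Psi(\mu,y,\rho)=J(\mu)-d\,G(\rho)-d^{3/2}\,\mathbb E_\mu(r-\rho)^2$$
over laws $\mu$ on $\mathcal Z'$, points $y\in\mathbb R^d$, and $\rho\ge\rho_0$. The maximum is attained, because $\Psi\to-\infty$ as $\|y\|+\rho\to\infty$. Taking $y=0$, $\rho=S$ and a law that attains $J'$ gives
$$\max\Psi\ge J'-d\,G(S)-1. \tag{6}$$

Fix a maximizer $(\mu,y,\rho)$. Since $J(\mu)\le J'$, (6) gives $G(\rho)+\sqrt d\,\mathbb E(r-\rho)^2=O(1)$. Together with $\|V\|\le1$, this yields
$$\rho=O(1),\qquad\mathbb E(r-\rho)^2=O(d^{-1/2}),\qquad\max_{\mathcal Z'}r=O(1). \tag{7}$$

**Step 5: For large $d$, the maximizer has $\rho=\rho_0$.** Suppose that $\rho>\rho_0$. Put $a=a(\rho)$ and $u=4\sqrt d\,(r-\rho)$. Stationarity in $\rho$ and in $y$ gives
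$$\mathbb Eu=a,\qquad\mathbb E[ub]=0.$$

We first show that $u$ is nearly constant. Replace $G$ by its tangent line at $\rho$. By concavity, our point is still a maximizer. Let $\sigma^2=\operatorname{Var}r$, and perturb $(\mu,\rho)$ to
$$\big((1+t(r-\mathbb Er))\mu,\ \rho+t\sigma^2\big).$$
The second derivative of $\mathbb E(r-\rho)^2$ along this path is $2\sigma^4-4\sigma^4$. By (F2) and maximality, $-\sigma^2+2d^{3/2}\sigma^4\le0$. Hence $\operatorname{Var}u=16d\sigma^2\le8/\sqrt d$. With (7), this gives
$$\mathbb Er=\rho+o(1),\qquad\mathbb E[ur]=a\rho+o(1),\qquad\mathbb E[u^2r]=a^2\rho+o(1). \tag{8}$$

Next fix a coordinate $j$ and put $\kappa=a\rho/d$. Perturb $(\mu,y)$ to $\big((1+tub_j)\mu,\ y+t\kappa e_j\big)$. This is allowed because $\mathbb E[ub_j]=0$. It changes $r$ to $r-2t\kappa b_j+t^2\kappa^2$. The second derivative of $\Psi$ is
$$-\mathbb E[u^2b_j^2]+\theta Q(ub_j)-d\Big(\kappa^2a+8\sqrt d\,\kappa^2\,\mathbb Eb_j^2-2\kappa\,\mathbb E[u^2b_j^2]\Big),$$
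and it is at most zero. Summing over $j$ gives
$$(2a\rho-1)\,\mathbb E[u^2r]+\theta Q(ub)-a^3\rho^2-8d^{-1/2}a^2\rho^2\,\mathbb Er\le0.$$
By (F3), $Q(ub)\ge(\mathbb E[ur])^2/(\lambda+\mathbb Er)$. Substituting (8), we obtain
$$a^2\rho^2\Big(a-\frac1\rho+\frac{\theta}{\lambda+\rho}\Big)\le o(1).$$
By the definition of $a(\rho)$, the left side is at least $\xi^3\rho_0^2$. This is a contradiction for large $d$.

**Step 6: Conclusion.** Since $\rho=\beta^2-\xi$, (7) shows that the event $r\le\beta^2$ has probability at least $1/2$ for large $d$. Let $\pi$ be $\mu$ conditioned on this event. It is masked. Apply (F1) with $P=d^{3/2}(r-\rho_0)^2\ge0$, and use (6) and $G(\rho_0)=0$. This gives
$$J(\pi)\ge J^*-d\,G(S)-\log(2d)-1. \tag{9}$$

It remains to bound $G(S)$. The function $1/t-\theta/(\lambda+t)$ is positive on an initial interval and nonpositive afterwards. So, for some $S'=\beta^2e^{2R}\in[\beta^2,S]$,
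$$G(S)\le\frac\xi2+\frac12\log\frac{\beta^2}{\rho_0}+R+\frac\theta2\log\Big(1-\frac{S'-\beta^2}{\lambda+S'}\Big).$$
We have $\lambda+S'\le1+1/d$ and $S'-\beta^2\le1-\beta^2$. Hence the last two terms sum to at most
$$R-\theta\psi_\beta(R)+O(1/d)\le g(\theta)+O(1/d).$$
Choose $\xi$ so that the first two terms sum to at most $\eta/2$. Then (9) gives (5) for large $d$. ∎

## Appendix B: Proofs of Theorems 2 and 1

**Theorem 2.** Choose $\lfloor1/\varepsilon\rfloor$ points in $[-1,1]$ that are more than $2\varepsilon$ apart. Let the entries of $A$ be independent and uniform on these points. Fix the Byzantine set and set the noise to zero. With one allocation, run the scheme on the queries $e_1,\dots,e_N$ in turn, for $NT$ rounds in total.

The adversary keeps a record of all coins and of its own variables $U$. Before each round, it applies Lemma 1 with $Z=A$ distributed according to its conditional law given the record. It samples $U$ conditionally on the true $A$. Each Byzantine worker then sends
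$$(H/B)\big(y(U)-V\big),$$
which has norm at most one. The server receives $H\,y(U)$.

The record therefore determines all channel outputs. Given the record, each honest signal is a function of $w_k$, as Lemma 1 requires.

Let $\mathcal T$ be the final record, and condition throughout on the allocation coins. Fresh coins add no information about $A$ or $w_k$. The chain rule and Lemma 1 give
$$I(A;\mathcal T)\le\theta\operatorname{avg}_kI(w_k;\mathcal T)+NT\Delta\le\theta s+NT\Delta .$$

The attack on each query is admissible on its own, since the adversary can simulate the earlier runs. Hence $\mathcal T$ determines each column of $A$ with probability at least $1-\delta$. The columns are independent, so Fano's inequality gives
$$I(A;\mathcal T)\ge N\big[(1-\delta)n\log\lfloor1/\varepsilon\rfloor-\log2\big].$$
This proves (3). ∎

**Theorem 1.** Let $C^*=\max\{R:\psi_\beta(R)\le pR\}$. By strict convexity, $C^*>0$ if and only if $\beta^2<p$, which is the stated condition on $c$. Every $R\in(0,C^*)$ satisfies $\psi_\beta(R)<pR$, so it is achievable by Theorem 3.

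Conversely, let $R$ be achievable. Divide (3) by $n\log(1/\varepsilon)$ and let $\varepsilon\to0$. Since $d$ can be arbitrarily large, $\eta$ is arbitrary. Therefore
$$R(1-\theta p)\le g(\theta)\qquad\text{for all }\theta>0.$$
Take $R'\in(C^*,R_{\max})$ and $\theta=1/\psi_\beta'(R')$. Then $\psi_\beta'(R')\ge\psi_\beta(R')/R'>p$, so $\theta p<1$. Also,
$$g(\theta)=R'-\theta\psi_\beta(R')\le R'(1-\theta p).$$
Thus $R\le R'$. Letting $R'\downarrow C^*$ completes the proof. ∎

## Appendix C: Proof of Theorem 3

Choose $\beta'\in(\beta,1)$, an integer $L$, and $\eta\in(0,1)$ such that
$$\psi_{\beta'}(R)/R+1/L<p,\qquad(1+\eta)\beta<\beta'. \tag{10}$$
Put $S=\beta'^2e^{2R}$. The inequality $\psi_{\beta'}(R)<R$ is equivalent to $S<1$. Constants below depend only on these fixed parameters.

For now, let $G_k$ consist of the first $m$ rows of a Haar matrix $O_k\in SO(n)$, independently for each $k$. We omit $k$ when discussing one worker.

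**Step 1: Lipschitz bound.** A unit vector in the range of $\Pi$ has the form $DG^{\mathsf T}w$ with $\|w\|\le e^R$. It is within $e^R\|O-O'\|$ of $DG'^{\mathsf T}w$. The distance between two orthogonal projectors is the largest distance from a unit vector in either range to the other range. Hence
$$\|\Pi-\Pi'\|\le e^R\|O-O'\|. \tag{11}$$

**Step 2: Moments.** The law of $\Pi$ is invariant under orthogonal changes of basis within each segment. Let $E_0$ be the coordinate projector onto the head. Invariance gives
$$\mathbb E\Pi=\operatorname{diag}(\alpha_\ell I_d),\qquad\mathbb E[\Pi E_0\Pi]=\operatorname{diag}(t_\ell I_d),\qquad t_\ell\ge0.$$
Since $\operatorname{tr}(\Pi E_0\Pi)=\operatorname{tr}(E_0\Pi)$, we have $\sum_\ell t_\ell=\alpha_0$. Set $\alpha=\alpha_0$ and $a=(1+\eta)\sqrt\alpha$. For every $u\in\mathbb R^n$,
$$\mathbb E(\Pi u)_0=\alpha u_0,\qquad\mathbb E\|(\Pi u)_0\|^2\le\alpha\max_\ell\|u_\ell\|^2. \tag{12}$$

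**Step 3: $\alpha\ge S$ for large $n$.** The row space of $G$ has the same law as that of a standard Gaussian $m\times n$ matrix. Call its columns $g_i$. By the Sherman–Morrison formula,
$$\Pi_{ii}=\frac{D_{ii}^2q_i}{1+D_{ii}^2q_i},\qquad q_i=g_i^{\mathsf T}\Big(\sum_{j\ne i}D_{jj}^2\,g_jg_j^{\mathsf T}\Big)^{-1}g_i.$$
Let index $1$ lie in the head, so that $D_{11}=1\ge D_{ii}$. Exchanging $g_1$ and $g_i$ turns $q_i$ into a quantity that is at most $q_1$. Therefore
$$\alpha_\ell\le\mathbb E\,\varphi_\ell(\Pi_{11}),\qquad\varphi_\ell(x)=\frac{\kappa_\ell^2x}{1-x+\kappa_\ell^2x}.$$
Each $\varphi_\ell$ is increasing and $e^{2R}$-Lipschitz on $[0,1]$. By (2) and (11), $\mathbb E|\Pi_{11}-\alpha|=O(n^{-1/2})$.

If $\alpha<S$, then $\operatorname{tr}\Pi=m$ gives
$$\frac mn=\frac1L\sum_\ell\alpha_\ell\le\frac1L+\int_0^1\frac{Se^{-2Rx}}{1-S+Se^{-2Rx}}\,dx+O(n^{-1/2}).$$
The integral equals $\psi_{\beta'}(R)/R$. Since $m/n\to p$, this contradicts (10) for large $n$.

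**Step 4: A uniform estimate.** Let $\mathcal U=\{u:\max_\ell\|u_\ell\|\le1\}$. Define
$$\Xi(u,\mathcal H)=\Big\|\sum_{k\in\mathcal H}\big((\Pi_ku)_0-\alpha u_0\big)\Big\|+\sum_{k\in\mathcal H}\big(\|(\Pi_ku)_0\|-a\big)_+ .$$
We claim that some choice of the $G_k$ satisfies
$$\Xi(u,\mathcal H)\le C_1\sqrt K \tag{13}$$
for all $u\in\mathcal U$, all honest sets, and all $L$ positions of the head.

Take an $\eta/(1+\eta)$-net of the unit sphere in $\mathbb R^d$ with at most $(5/\eta)^d$ points, and scale it by $1+\eta$. The convex hull of the resulting set $\mathcal N$ contains the unit ball. Since $\Xi$ is convex in $u$, it suffices to prove (13) on $\mathcal N^L$.

Fix $u\in\mathcal N^L$. By (12) and independence, the first term of $\Xi$ has mean at most $a\sqrt K$. Also $\mathbb E\|(\Pi_ku)_0\|\le a$, so (2) and (11) show that each positive part has mean $O(n^{-1/2})$. Since $n\ge K$, we get $\mathbb E\Xi=O(\sqrt K)$.

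By (11), $\Xi$ is $4e^R\sqrt{LK}$-Lipschitz in $(O_1,\dots,O_K)$. Apply (2) and a union bound over at most $L\,2^K(5/\eta)^n$ cases. This proves (13) for a large enough constant $C_1$. By continuity and compactness, we may replace the $G_k$ by nearby rational matrices after increasing $C_1$ by one.

**Step 5: The invariant.** We show that $u\in\mathcal U$ in every round. This holds initially, because each segment of $z$ has norm at most $N\sqrt d$.

Suppose it holds in some round. For an honest worker, $ax_k$ differs from $(\Pi_ku)_0$ by a vector of norm $(\|(\Pi_ku)_0\|-a)_+$. By (13),
$$\Big\|\frac{ay}{H\alpha}-u_0\Big\|\le\frac{(1+\eta)(B+\nu)}{H\sqrt\alpha}+\frac{C_1\sqrt K}{H\alpha}\le\frac{(1+\eta)\beta}{\beta'}\,e^{-R}+O(K^{-1/2}).$$
By (10), this is at most $e^{-R}$ for large $K$.

After the update, the old head has error at most $\rho e^{-R}=(\rho e^{-R/L})\kappa_{L-1}$. Each segment $\ell\ge1$ still has error at most $\rho\kappa_\ell=(\rho e^{-R/L})\kappa_{\ell-1}$. These are exactly the bounds needed after the shift.

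At termination, $\|z-\hat z\|_\infty\le\rho\le\varepsilon/2$. The number of rounds follows from the schedule for $\rho$. ∎

## Appendix D: Proof of Theorem 4

Put $\tau=(1-c)/\sqrt q-c>0$, $\gamma=\tau^2/4$ and $\xi=\gamma^2/8$. Choose $\delta\in(0,1)$ with $q(1-\delta)p\ge1$. Fix $K$ large in terms of $q,c,\delta$, and let $B=\lceil cK\rceil$.

**Allocation.** Let $M=q^K$ and $n=\lceil(1-\delta)M\rceil$. Let $\Gamma$ be the $M\times n$ Vandermonde matrix with nodes $1,\dots,M$. Index its rows by $\sigma\in\mathbb Z_q^K$. Worker $k$ *holds* $\sigma$ if $\sigma_k=0$, and $G_k$ consists of the rows it holds. The limiting storage fraction is at most $M/(qn)\le p$.

For large $d$, choose a prime $P>M$ with $\log P\ge\xi^2d/5$ and $(qP)^2<e^{\xi^2d/2}$. By Hoeffding's inequality, there are words $\phi(i,b)\in\{\pm d^{-1/2}\}^d$, for $i\in\{1,\dots,q\}$ and $b\in\mathbb Z_P$, whose pairwise inner products have magnitude at most $\xi$.

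Modulo $P$, any $n$ rows of $\Gamma$ are independent. So distinct codewords of $\Gamma$ differ in more than $\delta M$ positions.

Truncate $v$ in the same way as $A$, which costs a further error of at most $\varepsilon/2$. After scaling, $z$ is an integer vector with entries $O(\varepsilon^{-2})$. Each worker knows the symbols $(\Gamma z)_\sigma$ at the indices it holds. The following two phases recover $z\bmod P$.

**Phase 1: Lists.** Use one round for each $q$-tuple of indices $(\sigma^1,\dots,\sigma^q)$. A worker finds the least $i$ such that it holds $\sigma^i$, and sends $\phi(i,(\Gamma z)_{\sigma^i}\bmod P)$. If there is no such $i$, it sends a fixed word. The server adds $b$ to the list for $\sigma^i$ whenever $\langle y,\phi(i,b)\rangle\ge\gamma K$.

If $j$ words pass this test in one round, then $\|y\|\le2K$ gives $j\gamma K\le2K\sqrt{j+j^2\xi}$. Hence $j\le8/\gamma^2$, and all list sizes are bounded independently of $d$.

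Let $\mathcal A$ be the set of indices whose true symbol is never listed. We claim that $|\mathcal A|\le\delta M$. Suppose not, and let $f(\sigma)$ be the Hamming distance from $\sigma$ to $\mathcal A$. For uniform $\sigma$, the bounded differences inequality [24] gives
$$\delta<\Pr(f=0)\le e^{-2(\mathbb Ef)^2/K},$$
so $\mathbb Ef=O(\sqrt K)$. By averaging, some $\sigma$ satisfies $\sum_{i=1}^qf(\sigma+i\mathbf 1)=O(\sqrt K)$.

Choose $\sigma^i\in\mathcal A$ nearest to $\sigma+i\mathbf 1$. Every worker holds one of the shifts $\sigma+i\mathbf 1$. Thus all but $O(\sqrt K)$ workers hold one of the $\sigma^i$.

In the round for this tuple, let $\phi_i$ be the word for the true symbol at $\sigma^i$. Let $h_i$ honest workers select index $i$, and put $X=\sum_ih_i\phi_i$. Then
$$\|X\|\ge\big(H-O(\sqrt K)\big)\sqrt{1/q-\xi},\qquad\|y-X\|\le B+O(\sqrt K).$$
Since $\sqrt\xi\le\tau/8$, we have $\|X\|-\|y-X\|\ge\tau K/2$ for large $K$. Therefore $\langle y,X\rangle\ge\gamma K^2$. As $\sum_ih_i\le K$, some $\phi_i$ passes the test. This contradicts $\sigma^i\in\mathcal A$ and proves the claim.

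**Phase 2: Votes.** Call a codeword modulo $P$ a *candidate* if at least $n$ of its symbols are listed. The true codeword is a candidate. Since $n$ symbols determine a codeword, the number of candidates is bounded independently of $d$.

Use one round for each candidate. A worker sends a fixed word $\phi$ if the candidate matches all its symbols modulo $P$, and sends $-\phi$ otherwise. For the true codeword, $\langle y,\phi\rangle\ge H-B-\nu>0$.

A false candidate is wrong at more than $\delta M$ indices. If $j$ workers hold none of these, then $(1-1/q)^j>\delta$, so $j\le q\log(1/\delta)$. Thus $\langle y,\phi\rangle\le-H+2j+B+\nu<0$ for large $K$. The server therefore identifies $z\bmod P$.

**Rate.** The two phases take at most $T_0$ rounds, where $T_0$ does not depend on $d$ or $\varepsilon$. Replace $z$ by $(z-(z\bmod P))/P$ and repeat. The workers can update their symbols by linearity.

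After $2\log(1/\varepsilon)/\log P+O(1)$ repetitions, $z$ is determined. The limiting rate is at least $n\xi^2/(10T_0)$ for all large $d$. ∎

## Appendix E: Proofs of Theorem 5 and Corollary 1

**Choice of the matrices.** Put $\eta=\tau^2/36$, and draw the $G_k$ as in Appendix C. For a unit vector $u$, let
$$f(u)=\Big(\sum_{k=1}^K\big(\|\Pi_ku\|-\sqrt p\big)^2\Big)^{1/2}.$$
The variable $\|\Pi_ku\|^2$ has a beta law with mean $p$ and variance at most $2p/d$. Hence $\mathbb Ef(u)\le\sqrt{2K/d}\le\sqrt2$. Also, $f(u)$ is $1$-Lipschitz in $(O_1,\dots,O_K)$.

Take an $\eta/4$-net of the sphere with at most $(9/\eta)^d$ points. By (2) and the assumption on $Kp$, some choice of matrices has $f\le(\eta/4)\sqrt{Kp}$ on the net. For unit vectors $u,u'$ at distance at most $\eta/4$,
$$|f(u)-f(u')|\le\Big(\sum_k\|\Pi_k(u-u')\|^2\Big)^{1/2}\le\frac\eta4\big(\sqrt{Kp}+\sup f\big).$$
It follows that $\sup f<\eta\sqrt{Kp}$. This remains true for nearby rational matrices.

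Since $H\ge K/2$, every honest set and every unit vector $u$ satisfy
$$\Big|\sum_{k\in\mathcal H}\|\Pi_ku\|-H\sqrt p\Big|\le2\eta H\sqrt p,\qquad\sum_{k\in\mathcal H}\|\Pi_ku\|^2\le(1+2\eta)^2Hp. \tag{14}$$
If $v_k$ lies in the range of $\Pi_k$ and $\|v_k\|\le1$, then $\langle v_k,u\rangle\le\|\Pi_ku\|$. So (14) also gives
$$\Big\|\sum_{k\in\mathcal H}v_k\Big\|\le(1+2\eta)H\sqrt p. \tag{15}$$

**Part (a).** The server keeps an estimate $\hat z$ and a bound $\rho\ge\|e\|$, where $e=z-\hat z$. Initially $\hat z=0$ and $\rho=N\sqrt d$. Worker $k$ sends $\Pi_ke/\|\Pi_ke\|$, or zero if $\Pi_ke=0$.

Let $X=\sum_{k\in\mathcal H}x_k/(H\sqrt p)$. If $e\ne0$, then (14) and (15) give
$$\big\|X-e/\|e\|\big\|^2\le(1+2\eta)^2-2(1-2\eta)+1\le\tau^2/4.$$
Thus $y/(H\sqrt p)$ is within $1-\tau/2$ of $e/\|e\|$. The server adds $\rho y/(2H\sqrt p)$ to $\hat z$. The new error is at most
$$\big|\|e\|-\rho/2\big|+(1-\tau/2)\rho/2\le(1-\tau/4)\rho.$$
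The same bound holds if $e=0$. The server multiplies $\rho$ by $1-\tau/4$ and repeats until $\rho\le\varepsilon/2$.

**Part (b).** Condition on the past. Write $g=\nabla F(\omega^{(t)})$ and $x_k=\operatorname{sign}(\Phi v_k)/\sqrt d$. Here $v_k$ is a unit vector in the range of $\Pi_k$ with $\langle g,v_k\rangle=\|\Pi_kg\|$.

By rotation invariance, $\mathbb E[\Phi^{\mathsf T}x_k]=\chi v_k$, where $\chi=\sqrt d\,\mathbb E|\Phi_{11}|\ge\sqrt{2/\pi}$. The attack and the noise together have norm at most $B+\nu$. So (14) gives
$$\mathbb E\langle g,\Phi^{\mathsf T}y\rangle\ge\sqrt{2/\pi}\,(\tau-2\eta)H\sqrt p\,\|g\|\ge\tfrac34\tau H\sqrt p\,\|g\|.$$

For the second moment, put $t_{kl}=\langle v_k,v_l\rangle$. Each row of $\Phi$ is uniform on the sphere, so
$$\mathbb E\langle x_k,x_l\rangle=\tfrac2\pi\arcsin t_{kl}\le\tfrac2\pi t_{kl}+\big(1-\tfrac2\pi\big)t_{kl}^2 .$$
Sum over honest $k$ and $l$. By (15), $\sum t_{kl}\le(1+2\eta)^2H^2p$. Since $|t_{kl}|\le\|\Pi_lv_k\|$, (14) gives the same bound for $\sum t_{kl}^2$. Adding the attack and the noise by the triangle inequality in $L^2$, we get $\mathbb E\|y\|^2\le4H^2p$.

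Assumption 1 now yields
$$\mathbb EF(\omega^{(t+1)})\le\mathbb EF(\omega^{(t)})-\tfrac34\gamma\tau\,\mathbb E\|\nabla F(\omega^{(t)})\|+2L_F\gamma^2.$$
Summing over $t$ and substituting $\gamma$ proves the bound, since $8\sqrt2/3<4$. ∎

**Corollary 1.** For the upper bound, apply part (a) with $\tau=1/2$. Take the least $m$ for which $p\ge4(B+\nu)^2/H^2$ and the condition on $Kp$ holds. For large $K$ this gives $p<1$. It also gives $Kp=O(1+B^2/K)$, because $\nu\le\sqrt K$ and $d\ge K$.

For the lower bounds, first suppose there is no attack or noise. The states $(w_1,\dots,w_K)$ must then distinguish all the grid matrices of Appendix B. Hence $Ks\ge nN\log\lfloor1/\varepsilon\rfloor$, so the redundancy is at least $1-o(1)$.

Finally, suppose that $K\hat p\le B^2/(4K)$. Apply Theorem 2 in case (b) with $\beta=B/H$ and $\theta=2/\beta^2$. Then $\theta\hat p\le1/2$ and $\Delta=\log2$, which gives the stated bound on $T$. ∎
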